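\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\qex}{\hfill\ensuremath{\blacktriangle}}

\begin{document}

\title{A Gaussian BKR inequality for complements of convex sets occurring for independent reasons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BKR inequality bounds by $P(A)P(B)$ the probability that events $A$ and $B$ on a product space can be verified from disjoint sets of coordinates. For a Gaussian vector with arbitrary mean and covariance we consider the set $A\boxtimes B$ of outcomes at which $A$ and $B$ can be verified from independent collections of linear statistics, which may be chosen according to the outcome. When the complements of $A$ and $B$ are convex we prove, in every dimension and with no condition on the signs of the correlations, that
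\[
P(A\boxtimes B)\le \psi(P(A))\,\psi(P(B)),
\]
where $\psi(p)=ep\log(1/p)$ for $p\le 1/e$ and $\psi(p)=1$ otherwise. Convexity cannot be dropped, and the logarithms cannot be replaced by a constant, though we do not determine their best power in general. The bound extends to any number of such events, and yields a Gaussian version for them of the lenient inequality of Goldstein and Rinott.

For log-convex functions of the vector, the functional BKR inequality and its dual hold for independent reasons with constant one. The proofs use a Gaussian comparison inequality that needs no ordering of the covariances, and a reverse Chernoff bound for unions of half-spaces.
\end{abstract}

\section{Introduction}\label{intro}

For ${\bf x}$ in a product $S=\prod_{i=1}^nS_i$ and $K\subseteq[n]=\{1,\ldots,n\}$, write $[{\bf x}]_K$ for the set of points that agree with ${\bf x}$ on $K$. One calls $K$ a reason for $A$ at ${\bf x}$ if $[{\bf x}]_K\subseteq A$, and $A\Box B$ is the set of points at which $A$ and $B$ have disjoint reasons. Under a product measure,
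\begin{equation}\label{eq:BKR}
P(A\Box B)\le P(A)P(B).
\end{equation}
This was proved for increasing events by van den Berg and Kesten \cite{BK}, and for all events on finite spaces by Reimer \cite{Rei}. Goldstein and Rinott \cite{GR07} gave a version for functions on general product spaces. In \cite{GR18} they introduced the lenient box, in which a reason need only make the conditional probability of its event large.

Once a reason is viewed as information on which one conditions, the definition no longer needs a product space. Disjointness serves to make the two pieces of information independent, and one may ask whether independence alone gives \eqref{eq:BKR}. Gaussian vectors are the natural place to ask. Their coordinates may be dependent, and yet they split into independent parts in a continuum of ways.

Throughout, ${\bf X}$ is a Gaussian vector in $\R^n$ with law $P$, any mean, and any covariance matrix $\Sigma$. For a linear subspace $U\subseteq\R^n$ let
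\[
[{\bf x}]_U=\{{\bf y}\in\R^n:\langle {\bf u},{\bf y}\rangle=\langle {\bf u},{\bf x}\rangle\mbox{ for all }{\bf u}\in U\}.
\]
Call $U_1,\ldots,U_m$ {\em independent} if the collections $\{\langle{\bf u},{\bf X}\rangle:{\bf u}\in U_k\}$ are independent, that is, if ${\bf u}^{T}\Sigma{\bf v}=0$ whenever ${\bf u}\in U_k$, ${\bf v}\in U_l$ and $k\ne l$. Define
\begin{equation}\label{def:box}
A_1\boxtimes\cdots\boxtimes A_m=\{{\bf x}:\mbox{there are independent $U_1,\ldots,U_m$ with $[{\bf x}]_{U_k}\subseteq A_k$ for all $k$}\}.
\end{equation}
The subspaces may depend on ${\bf x}$. Mutually uncorrelated sets of coordinates are one permitted choice. If all the coordinates are independent then $A\Box B\subseteq A\boxtimes B$, and the second set can be much larger. Examples end with the symbol $\blacktriangle$.

\begin{example}[Two discs]\label{ex:discs}
Let ${\bf X}$ be standard in $\R^2$, and let $A=\{|{\bf x}|>a\}$ and $B=\{|{\bf x}|>b\}$ with $a,b>0$. Independent reasons must be perpendicular lines through the origin, on which the projections of ${\bf x}$ have lengths exceeding $a$ and $b$. Hence $A\boxtimes B=\{|{\bf x}|^2>a^2+b^2\}$ and
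\[
P(A\boxtimes B)=e^{-(a^2+b^2)/2}=P(A)P(B).
\]
The classical box uses only the axes. For $a=b$ it is $\{|x_1|>a,|x_2|>a\}$, and the two sides of \eqref{eq:BKR} differ by a factor asymptotic to $\pi a^2/2$ as $a\to\infty$. \qex
\end{example}

We call a set an {\em exceedance event} if its complement is convex. Instances are the events that a Gaussian process somewhere exceeds a given boundary, that some path in a graph with Gaussian weights is heavy, and that a norm of a Gaussian matrix is large. Let
\[
\psi(p)=ep\log(1/p)\quad\mbox{for }0\le p\le 1/e,\qquad \psi(p)=1\quad\mbox{for }p\ge1/e,
\]
with $\psi(0)=0$. This function is continuous, concave and nondecreasing. Since \eqref{def:box} is an uncountable union, its probability is understood as outer probability.

\begin{theorem}\label{thm:main}
Let $P$ be any Gaussian measure on $\R^n$, let $A_1,\ldots,A_m$ be exceedance events, and put $z=\prod_{k=1}^m\psi(P(A_k))$. Then
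\begin{equation}\label{eq:main}
P(A_1\boxtimes\cdots\boxtimes A_m)\le z.
\end{equation}
If $0<z<1$, the left side is also at most $z/\sqrt{4\pi\log(1/z)}$.
\end{theorem}

In spite of Example \ref{ex:discs}, no inequality $P(A\boxtimes B)\le CP(A)P(B)$ holds for all exceedance events, even in the plane. When $P(A)=P(B)=p$ is small, the ratio $P(A\boxtimes B)/p^2$ is $O(\log^{3/2}(1/p))$ by the theorem, and it can be as large as a constant times $\log^{1/2}(1/p)$. We do not know the best exponent in general, but Corollary \ref{cor:levels} gives the right order for high level exceedances. For arbitrary events \eqref{eq:main} fails by a power of the probabilities.

Section \ref{sec:fun} proves the functional inequality, which has no loss, and the comparison theorem behind it. Section \ref{sec:env} shows that the indicator of a union of half-spaces lies below a log-convex function whose mean is not much larger. In Section \ref{sec:events} the two are combined to give Theorem \ref{thm:main}, a version for weakly correlated reasons, and a lenient version. Section \ref{sec:ex} contains the counterexamples and some applications, and Section \ref{sec:earlier} discusses earlier work. Reductions to countable families are left to Section \ref{sec:meas}.

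\section{The Box Operation for Functions}\label{sec:fun}

For $f:\R^n\to(0,\infty)$ and a subspace $U$ let
\[
\underline{f}_{U}({\bf x})=\inf_{{\bf y}\in[{\bf x}]_U}f({\bf y}),
\]
the value of $f$ that is guaranteed by the statistics in $U$. The next theorem is the counterpart for independent reasons of the functional inequality in \cite{GR07}, and of its dual, whose form for events is due to Kahn, Saks and Smyth \cite{KSS}.

\begin{theorem}\label{thm:fun}
Let $f_1,\ldots,f_m:\R^n\to(0,\infty)$ be log-convex, and let ${\bf X}_1,\ldots,{\bf X}_m$ be independent copies of the Gaussian vector ${\bf X}$. With suprema taken over all independent $U_1,\ldots,U_m$,
\begin{align}
E\Big\{\sup\prod_{k=1}^m\underline{f_k}_{\,U_k}({\bf X})\Big\}&\le\prod_{k=1}^mEf_k({\bf X}),\label{eq:fun}\\
E\Big\{\sup\prod_{k=1}^m\underline{f_k}_{\,U_k}({\bf X}_k)\Big\}&\le E\prod_{k=1}^mf_k({\bf X}).\label{eq:dual}
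\end{align}
\end{theorem}

Equality holds in both when the $f_k$ depend on independent collections of linear statistics.

It is natural to try interpolating between $({\bf X},\ldots,{\bf X})$ and $({\bf X}_1,\ldots,{\bf X}_m)$. The derivative then involves covariances between reasons that belong to different admissible choices, and these have no sign. We therefore admit {\em all} choices of reasons, and charge each one for the covariances it contains.

\begin{theorem}\label{thm:comp}
Let $I_1,\ldots,I_m$ be nonempty finite sets. Let $\xi=(\xi_{k,i})$ and $\eta=(\eta_{k,i})$, indexed by $k\in[m]$ and $i\in I_k$, be Gaussian vectors, not necessarily centered. Suppose that for each $k$ the blocks $(\xi_{k,i})_{i\in I_k}$ and $(\eta_{k,i})_{i\in I_k}$ have the same law. For ${\bf i}=(i_1,\ldots,i_m)\in I=\prod_kI_k$ put
\[
D({\bf i})=\sum_{k<l}d_{kl}(i_k,i_l),\quad\mbox{where}\quad d_{kl}(i,j)=\Cov(\xi_{k,i},\xi_{l,j})-\Cov(\eta_{k,i},\eta_{l,j}).
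\]
Then
\begin{equation}\label{eq:comp}
E\exp\max_{{\bf i}\in I}\Big\{\sum_{k=1}^m\xi_{k,i_k}-D({\bf i})\Big\}\le E\exp\Big\{\sum_{k=1}^m\max_{i\in I_k}\eta_{k,i}\Big\}.
\end{equation}
\end{theorem}

In particular, taking the blocks of $\eta$ to be independent, any two jointly Gaussian finite families $(Y_i)$ and $(Z_j)$ satisfy
\begin{equation}\label{eq:two}
E\exp\max_{i,j}\{Y_i+Z_j-\Cov(Y_i,Z_j)\}\le Ee^{\max_iY_i}\;Ee^{\max_jZ_j}.
\end{equation}

\begin{proof}
Take $\xi$ and $\eta$ independent, and let $\mu$ be their common mean. For $t\in[0,1]$ set
\[
\zeta(t)=\mu+\sqrt t\,(\xi-\mu)+\sqrt{1-t}\,(\eta-\mu),\qquad H_{\bf i}(t)=\sum_k\zeta_{k,i_k}(t)-tD({\bf i}).
\]
The mean of $H_{\bf i}(t)$ has derivative $-D({\bf i})$. Since $d_{kk}=0$, the covariance of $H_{\bf i}(t)$ and $H_{\bf j}(t)$ has derivative
\[
R({\bf i},{\bf j})=\sum_{k\ne l}d_{kl}(i_k,j_l).
\]
Fix $\beta>1$. For $h\in\R^I$ let
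\[
F(h)=\Big(\sum_{\bf i}e^{\beta h_{\bf i}}\Big)^{1/\beta}\quad\mbox{and}\quad \pi_{\bf i}=\frac{e^{\beta h_{\bf i}}}{\sum_{\bf j}e^{\beta h_{\bf j}}},
\]
so that
\[
\partial_{\bf i}F=F\pi_{\bf i},\qquad \partial_{\bf i}\partial_{\bf j}F=F\big(\beta\pi_{\bf i}{\bf 1}({\bf i}={\bf j})-(\beta-1)\pi_{\bf i}\pi_{\bf j}\big).
\]
Let $\bar\pi$ be the product of the $m$ marginals of the probability measure $\pi$ on $I$, and write $\pi(D)$ and $\bar\pi(D)$ for the two means of $D$. As $d_{kl}(i,j)=d_{lk}(j,i)$,
\[
R({\bf i},{\bf i})=2D({\bf i})\quad\mbox{and}\quad\sum_{{\bf i},{\bf j}}\pi_{\bf i}\pi_{\bf j}R({\bf i},{\bf j})=2\bar\pi(D).
\]
The function $F$ and its derivatives grow at most exponentially, so Gaussian integration by parts applies. For $0<t<1$, with everything evaluated at $h=H(t)$, it gives
\begin{align}
\frac{d}{dt}EF(H(t))&=E\Big\{-\sum_{\bf i}D({\bf i})\partial_{\bf i}F+\frac12\sum_{{\bf i},{\bf j}}R({\bf i},{\bf j})\partial_{\bf i}\partial_{\bf j}F\Big\}\nonumber\\
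&=(\beta-1)\,E\big\{F\cdot(\pi(D)-\bar\pi(D))\big\}.\label{eq:deriv}
\end{align}
At $h=H(t)$, the difference $\log\pi_{\bf i}-\log\bar\pi_{\bf i}$ equals $-\beta tD({\bf i})$ plus a sum of functions that each depend on a single $i_k$. Such functions have the same mean under $\pi$ and $\bar\pi$. Since the logarithm is increasing,
\begin{equation}\label{eq:sign}
0\le\sum_{\bf i}(\pi_{\bf i}-\bar\pi_{\bf i})(\log\pi_{\bf i}-\log\bar\pi_{\bf i})=-\beta t\,(\pi(D)-\bar\pi(D)).
\end{equation}
Thus \eqref{eq:deriv} is nonpositive. By continuity at $t=0$ and $t=1$,
\[
Ee^{\max_{\bf i}H_{\bf i}(1)}\le EF(H(1))\le EF(H(0))\le|I|^{1/\beta}Ee^{\max_{\bf i}H_{\bf i}(0)}.
\]
Letting $\beta\to\infty$ gives \eqref{eq:comp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fun}]
Proposition \ref{prop:countfun} provides a countable set $J$ and affine functions $\ell_{k,j}\le\log f_k$, $j\in J$, such that $\ell_{1,j}({\bf X}),\ldots,\ell_{m,j}({\bf X})$ are uncorrelated for each $j$, and
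\begin{equation}\label{eq:rep}
\sup\prod_k\underline{f_k}_{\,U_k}({\bf x}_k)=\exp\sup_{j\in J}\sum_k\ell_{k,j}({\bf x}_k)\quad\mbox{for all }{\bf x}_1,\ldots,{\bf x}_m.
\end{equation}
If $J$ is empty both sides vanish and there is nothing to prove. Otherwise let all the $I_k$ equal one finite subset of $J$, and put $\xi_{k,j}=\ell_{k,j}({\bf X})$ and $\eta_{k,j}=\ell_{k,j}({\bf X}_k)$. Then $D(j,\ldots,j)=0$. Keeping only these diagonal terms on the left of \eqref{eq:comp}, and using $\ell_{k,j}\le\log f_k$ on the right, we obtain \eqref{eq:fun} by monotone convergence. Exchanging $\xi$ and $\eta$ gives \eqref{eq:dual}.
\end{proof}

\section{Exponential Envelopes}\label{sec:env}

Indicators are not log-convex, so to pass to events we bound them from above, as in Chernoff's method. For a union of half-spaces we give each half-space its own exponential rate. The resulting loss does not depend on the number of half-spaces or on their correlations.

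\begin{theorem}\label{thm:env}
Let $\xi_1,\ldots,\xi_N$ be jointly Gaussian and each standard normal. Let $a_1,\ldots,a_N$ be real numbers, none exceeding $r\in(0,\infty)$, and put $p=P(\xi_i>a_i\mbox{ for some }i)$. Then
\[
\inf_{\lambda\in(0,r]^N}E\exp\max_i\lambda_i(\xi_i-a_i)\le\min\big\{\psi(p),\,(e+\sqrt{2\pi}\,r)p\big\}.
\]
\end{theorem}

We first treat a single variable. Let $\varphi$ be the standard normal density and $\overline\Phi$ its upper tail.

\begin{lemma}\label{lem:one}
Let $T$ have a density $q$ such that $q/\varphi$ is log-concave, and let $p=P(T>0)$. Suppose that $M(\theta)=Ee^{\theta T}$ attains its minimum over $[0,\infty)$ at $\theta_0$. Then
\[
M(\theta_0)\le\psi(p)\quad\mbox{and}\quad M(\theta_0)\le(e+\sqrt{2\pi}\,\theta_0)p.
\]
\end{lemma}

\begin{proof}
We have $p>0$, as otherwise $M$ is strictly decreasing. If $p\ge1/e$, both claims follow from $M(\theta_0)\le M(0)=1$. So let $L=\log(1/p)>1$.

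The function $P(T>t)$ is log-concave, and a supporting line to its logarithm at zero gives $P(T>t)\le pe^{-ct}$ for all real $t$. Letting $t\to-\infty$ shows that $c>0$. Hence $cT$ is stochastically smaller than ${\cal E}-L$, where ${\cal E}$ is exponential with mean one, and
\[
M(\theta_0)\le M\big(c(1-1/L)\big)\le Ee^{(1-1/L)({\cal E}-L)}=Le^{1-L}=\psi(p).
\]
This proves the first claim.

Since $\psi(p)<1$, we have $\theta_0>0$ and $M'(\theta_0)=0$. Let $\widetilde T$ have density $\tilde q(t)=e^{\theta_0t}q(t)/M(\theta_0)$. It has mean zero, and $\tilde q/\varphi$ is log-concave. Its moment generating function is smallest at zero, so the first claim shows that $\tilde p=P(\widetilde T>0)\ge1/e$. By Jensen's inequality and the nonnegativity of relative entropy,
\[
\log\frac{\tilde q(0)}{\varphi(0)}\ge E\log\frac{\tilde q(\widetilde T)}{\varphi(\widetilde T)}\ge0,
\]
so $\tilde q(0)\ge1/\sqrt{2\pi}$. Zero is interior to the support of $\tilde q$, and the supporting line argument now gives $P(\widetilde T>t)\le\tilde pe^{-\tilde ct}$ with $\tilde c=\tilde q(0)/\tilde p$. Given that it is positive, $\widetilde T$ is therefore stochastically smaller than ${\cal E}/\tilde c$, and
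\[
\frac{p}{M(\theta_0)}=E\{e^{-\theta_0\widetilde T};\widetilde T>0\}\ge\frac{\tilde p\,\tilde c}{\tilde c+\theta_0}=\Big(\frac1{\tilde p}+\frac{\theta_0}{\tilde q(0)}\Big)^{-1}\ge\frac1{e+\sqrt{2\pi}\,\theta_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:env}]
Write $T_i=\xi_i-a_i=\langle{\bf u}_i,{\bf G}\rangle-a_i$, where ${\bf G}$ is a standard Gaussian vector and $|{\bf u}_i|=1$. Identical terms can be given the same rate, so assume that the pairs $({\bf u}_i,a_i)$ are distinct. For $\lambda\in(0,\infty)^N$ and $i\ne j$, the affine function $\lambda_iT_i-\lambda_jT_j$ of ${\bf G}$ is then not identically zero. Up to a null set, the values of ${\bf G}$ are thus partitioned by the open convex cells
\[
C_i=\{\lambda_iT_i>\lambda_jT_j\mbox{ for all }j\ne i\}.
\]
By dominated convergence, $Q(\lambda)=E\exp\max_i\lambda_iT_i$ is continuous and has partial derivatives $\partial_iQ=E\{T_ie^{\lambda_iT_i};C_i\}$.

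Fix $0<\delta\le r$. As $Q(\lambda)\ge\exp(\lambda_i^2/2-\lambda_ia_i)$ for every $i$, the minimum of $Q$ over $[\delta,\infty)^N$ is attained. From now on $\lambda$ is a minimizer and the $C_i$ are its cells. Then
\begin{equation}\label{eq:kkt}
E\{T_ie^{\lambda_iT_i};C_i\}\ge0,\quad\mbox{with equality if }\lambda_i>\delta.
\end{equation}

We claim that no rate exceeds $r$. Among the indices with the largest rate, choose $i$ with the smallest $a_i$. The cell $C_i$ contains $s{\bf u}_i$ for large $s$, and $C_i+s{\bf u}_i\subseteq C_i$ for $s\ge0$. After a shift of ${\bf G}$, the expectation in \eqref{eq:kkt} is a positive multiple of
\[
E\big\{(\xi_i+\lambda_i-a_i){\bf 1}({\bf G}+\lambda_i{\bf u}_i\in C_i)\big\}.
\]
Given the component of ${\bf G}$ orthogonal to ${\bf u}_i$, the indicator is nondecreasing in $\xi_i$, so the term $\xi_i$ makes a nonnegative contribution. If $\lambda_i>r$, then $\lambda_i>a_i$ and the expectation is strictly positive. This contradicts \eqref{eq:kkt} and proves the claim.

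For each nonempty cell let
\[
M_i(\theta)=E\{e^{\theta T_i}\mid C_i\}\quad\mbox{and}\quad p_i=P(T_i>0\mid C_i).
\]
Here the cell is held fixed as $\theta$ varies. On $C_i$, some $T_j$ is positive if and only if $T_i$ is, so $\sum_iP(C_i)p_i=p$. The conditional density of $T_i$ at $t$ is proportional to $\varphi(t+a_i)$ times the Gaussian measure of a section of $C_i$. The latter is log-concave in $t$, because marginals of log-concave functions are log-concave \cite{Pre}. So the density satisfies the hypothesis of Lemma \ref{lem:one}.

By \eqref{eq:kkt} and convexity, $\lambda_i$ minimizes $M_i$ over $[\delta,\infty)$, and the minimum of $M_i$ over $[0,\infty)$ is attained at some $\theta_i\le\lambda_i\le r$. For $0\le\theta\le\delta$ we have $e^{\delta t}-e^{\theta t}\le e^{\delta t^+}-1$. Hence, whether or not $\theta_i\ge\delta$,
\[
M_i(\lambda_i)\le M_i(\theta_i)+E\{e^{\delta T_i^+}-1\mid C_i\}.
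\]
Summing over the cells,
\[
Q(\lambda)=\sum_iP(C_i)M_i(\lambda_i)\le\sum_iP(C_i)M_i(\theta_i)+\big(Ee^{\delta\max_iT_i^+}-1\big).
\]
By Lemma \ref{lem:one} and the concavity of $\psi$, the last sum is at most $\sum_iP(C_i)\psi(p_i)\le\psi(p)$. By the same lemma it is at most $(e+\sqrt{2\pi}\,r)p$. Now let $\delta\to0$.
\end{proof}

\section{The Box for Events and the Lenient Box}\label{sec:events}

We first prove a bound for Gaussian processes in which the reasons may be weakly correlated. For the last factor we use a theorem of Gozlan, Madiman, Roberto and Samson \cite{GMRS}: if $g$ is a real convex function of a standard Gaussian vector ${\bf G}$ and $Ee^{g({\bf G})}=1$, then
\begin{equation}\label{eq:GMRS}
P(g({\bf G})\ge t)\le\overline\Phi(\sqrt{2t})\le\frac{e^{-t}}{\sqrt{4\pi t}}\quad\mbox{for all }t>0.
\end{equation}

\begin{theorem}\label{thm:proc}
For $k\in[m]$ let $I_k$ be a nonempty countable set, and let the variables $\xi_{k,i}$, $i\in I_k$, $k\in[m]$, be jointly Gaussian and each standard normal. Let $a_{k,i}$ be real numbers with $a_{k,i}\le r_k\in(0,\infty]$, and put $p_k=P(\xi_{k,i}>a_{k,i}\mbox{ for some }i)$. For $\varepsilon\ge0$ let $O_\varepsilon$ be the event that there are $i_1,\ldots,i_m$ with
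\[
\xi_{k,i_k}>a_{k,i_k}\ \mbox{ for all }k,\qquad\Cov(\xi_{k,i_k},\xi_{l,i_l})\le\varepsilon\ \mbox{ for all }k\ne l.
\]
Set
\[
z=\exp\Big(\varepsilon\sum_{k<l}r_kr_l\Big)\prod_{k=1}^m\min\big\{\psi(p_k),(e+\sqrt{2\pi}\,r_k)p_k\big\},
\]
where the exponential is one if $\varepsilon=0$. Then $P(O_\varepsilon)\le z$, and if $z<1$ then $P(O_\varepsilon)\le z/\sqrt{4\pi\log(1/z)}$.
\end{theorem}

\begin{proof}
Both bounds increase with $z$, and $z$ does not increase when we pass to subsets of the $I_k$ or lower the $r_k$. So we may assume that all $I_k$ and $r_k$ are finite. For rates $\lambda_{k,i}\in(0,r_k]$ let
\[
h=\max_{\bf i}\Big\{\sum_k\lambda_{k,i_k}(\xi_{k,i_k}-a_{k,i_k})-\sum_{k<l}\lambda_{k,i_k}\lambda_{l,i_l}\Cov(\xi_{k,i_k},\xi_{l,i_l})\Big\}+\varepsilon\sum_{k<l}r_kr_l.
\]
Then $h>0$ on $O_\varepsilon$. Theorem \ref{thm:comp}, with independent blocks on the right, gives
\[
Ee^h\le\exp\Big(\varepsilon\sum_{k<l}r_kr_l\Big)\prod_kE\exp\max_{i\in I_k}\lambda_{k,i}(\xi_{k,i}-a_{k,i}).
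\]
Given $z'>z$, Theorem \ref{thm:env} lets us choose the rates so that $Ee^h\le z'$. Markov's inequality gives $P(O_\varepsilon)\le z'$. Also, $h$ is a convex function of a standard Gaussian vector. If $z'<1$ we apply \eqref{eq:GMRS} to $h-\log Ee^h$ with $t=\log(1/z')$, and obtain $P(O_\varepsilon)\le z'/\sqrt{4\pi\log(1/z')}$. Let $z'$ decrease to $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Deleting an event of probability one can only enlarge the box and leaves $z$ unchanged, so assume that every $P(A_k)<1$. Given $\delta>0$, take the variables and thresholds of Proposition \ref{prop:countev}. If there are none, the box is a null set. Otherwise $P(A_1\boxtimes\cdots\boxtimes A_m)\le P(O_0)$ and $p_k\le P(A_k)+\delta$. Apply Theorem \ref{thm:proc} with $\varepsilon=0$ and $r_k=\infty$, and let $\delta\to0$.
\end{proof}

\begin{corollary}\label{cor:levels}
Let $(Y_i)$ and $(Z_j)$ be jointly Gaussian countable families of standard normal variables. For $a\ge b\ge1$ let $A=\{\sup_iY_i>a\}$ and $B=\{\sup_jZ_j>b\}$, and suppose $0<P(A)<1$. Then
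\[
P\big(Y_i>a\mbox{ and }Z_j>b\mbox{ for some $i,j$ with }\Cov(Y_i,Z_j)\le0\big)\le\frac{50\,ab}{\sqrt{\log(1/P(A))}}\,P(A)P(B).
\]
\end{corollary}

\begin{proof}
Let $L=\log(1/P(A))$. In Theorem \ref{thm:proc} we have $z\le28\,ab\,P(A)P(B)$, and also $z\le\psi(P(A))\le2e^{-L/2}$. If $L\le3$, the probability is at most $z\le z\sqrt{3/L}$. If $L>3$, then $\log(1/z)\ge L/4$ and the probability is at most $z/\sqrt{\pi L}$. Finally, $28\sqrt3<50$.
\end{proof}

Suppose $P(A)\le e^{-a^2/4}$. By Gaussian concentration this holds for all large $a$ when the process $(Y_i)$ is almost surely bounded. The factor in Corollary \ref{cor:levels} is then at most $100\,b$, and Example \ref{ex:arcs} shows that this order is best possible.

We turn to reasons that hold with high probability. For a subspace $U$ with orthogonal projection $\Pi_U$, linear regression gives a matrix $R_U$ such that ${\bf Z}_U={\bf X}-R_U\Pi_U{\bf X}$ is independent of $\Pi_U{\bf X}$. For a Borel set $A$, the function $P(R_U\Pi_U{\bf x}+{\bf Z}_U\in A)$ is a version of the conditional probability of $A$ given the statistics in $U$. Let $A_{s,U}$ be the set of ${\bf x}$ at which it is at least $s$. Fix a countable family ${\cal U}$ of subspaces, and define
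\[
A_s=\bigcup_{U\in{\cal U}}A_{s,U},\qquad A\boxtimes_{st}B=\bigcup_{U,V\in{\cal U}\ {\rm independent}}A_{s,U}\cap B_{t,V}.
\]
If ${\cal U}$ consists of the coordinate subspaces, this is the lenient box of \cite{GR18}, with the condition $K\cap L=\emptyset$ replaced by independence of ${\bf X}_K$ and ${\bf X}_L$. For product measures the bound in \cite{GR18} is $P(A_s)P(B_t)$.

\begin{theorem}\label{thm:len}
For any Gaussian measure $P$, Borel exceedance events $A$ and $B$, and $s,t\in[0,1]$,
\[
P(A\boxtimes_{st}B)\le\psi(P(A_s))\,\psi(P(B_t)).
\]
\end{theorem}

\begin{proof}
The function $q_U({\bf x})=P(R_U\Pi_U{\bf x}+{\bf Z}_U\in A^c)$ is log-concave, since $A^c$ is convex and Gaussian measures are log-concave \cite{Pre}. The complement $\bigcap_U\{q_U>1-s\}$ of $A_s$ is therefore convex, and so is the complement of $B_t$. As $q_U$ is constant on $[{\bf x}]_U$, every ${\bf x}\in A_{s,U}$ satisfies $[{\bf x}]_U\subseteq A_s$, and likewise for $B$. It follows, as in \cite{GR18}, that $A\boxtimes_{st}B\subseteq A_s\boxtimes B_t$, and Theorem \ref{thm:main} applies.
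\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[A constant does not suffice]\label{ex:arcs}
Let ${\bf X}$ be standard in $\R^2$ and ${\bf u}_\theta=(\cos\theta,\sin\theta)$. For $a\ge b\ge1$ put $\delta=\sqrt{2\pi}/a<\pi$, and let
\[
A=\bigcup_{0\le\theta\le\delta}\{\langle{\bf u}_\theta,{\bf x}\rangle>a\},\qquad B=\bigcup_{0\le\theta\le\delta}\{\langle{\bf u}_{\theta+\pi/2},{\bf x}\rangle>b\}.
\]
The set $A$ consists of the part of a sector of angle $\delta$ beyond radius $a$, together with half of a half-plane on each side. Using $\overline\Phi(a)\le\varphi(a)/a$, and arguing likewise for $B$,
\[
P(A)=\frac{\delta}{2\pi}e^{-a^2/2}+\overline\Phi(a)\le\frac{2e^{-a^2/2}}{a\sqrt{2\pi}},\qquad P(B)\le\frac{2e^{-b^2/2}}{b\sqrt{2\pi}}.
\]
The set $A\boxtimes B$ contains $\rho(a{\bf u}_\theta+b{\bf u}_{\theta+\pi/2})$ for all $\rho>1$ and $0\le\theta\le\delta$. These points fill a sector of angle $\delta$ beyond radius $\sqrt{a^2+b^2}$, so
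\[
P(A\boxtimes B)\ge\frac{e^{-(a^2+b^2)/2}}{a\sqrt{2\pi}}\ge\frac{\sqrt{2\pi}}{4}\,b\,P(A)P(B).
\]
Rational angles suffice as reasons, and $P(A)\le e^{-a^2/2}$, so Corollary \ref{cor:levels} is attained up to an absolute constant for all $a\ge b\ge1$. For $a=b$ the factor is of order $\log^{1/2}(1/P(A))$. \qex
\end{example}

\begin{example}[Convexity is needed]\label{ex:prod}
Take $a=b=4$ in Example \ref{ex:arcs}, so that $P(A\boxtimes B)\ge2P(A)P(B)$, and consider the Cartesian powers $A^N,B^N\subseteq\R^{2N}$ under the standard Gaussian measure. Direct sums of reasons show that $A^N\boxtimes B^N\supseteq(A\boxtimes B)^N$. Hence
\[
P(A^N\boxtimes B^N)\ge2^NP(A^N)P(B^N)=\{P(A^N)P(B^N)\}^{1-c}
\]
for a fixed $c>0$. The right side of \eqref{eq:main} would be only $O(N^2)P(A^N)P(B^N)$. \qex
\end{example}

\begin{example}[Singular values]\label{ex:sing}
One application in \cite{GR07} bounds joint moments of the order statistics of independent variables by moments of the maximum. Here is a matrix analogue. Let $M$ be a real matrix whose columns are independent Gaussian vectors with arbitrary means and a common covariance $\Gamma$. Let $s_1\ge\cdots\ge s_m$ be its $m$ largest singular values, whose squares are eigenvalues of a noncentral Wishart matrix. For fixed vectors,
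\[
\Cov({\bf u}^TM{\bf v},\,\tilde{\bf u}^{T}M\tilde{\bf v})=({\bf u}^T\Gamma\tilde{\bf u})\,\langle{\bf v},\tilde{\bf v}\rangle.
\]
At a given outcome let ${\bf u}_k,{\bf v}_k$ be the singular vectors. The ${\bf v}_k$ are orthonormal, so the matrices ${\bf u}_k{\bf v}_k^T$ span independent lines. Any matrix $M'$ with ${\bf u}_k^TM'{\bf v}_k=s_k$ has operator norm at least $s_k$. As the norm is convex, Theorems \ref{thm:main} and \ref{thm:fun} give, for all $a_k$ and all $\theta_k\ge0$,
\[
P(s_1>a_1,\ldots,s_m>a_m)\le\prod_{k=1}^m\psi(P(s_1>a_k)),\qquad Ee^{\sum_k\theta_ks_k}\le\prod_{k=1}^mEe^{\theta_ks_1}.
\]
Thus if the largest singular value exceeds a threshold with probability $\alpha$, then $m$ of them do so with probability at most $\psi(\alpha)^m$, whatever the dimensions, the means and $\Gamma$. Each of these reasons typically involves every entry of $M$. \qex
\end{example}

\begin{example}[Last passage percolation with dependent weights]\label{ex:lpp}
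Give the vertices of a finite graph jointly Gaussian weights, and let $X(\gamma)$ be the total weight of a path $\gamma$. For two finite families of paths ${\cal P}_1$ and ${\cal P}_2$ let $T_k=\max_{\gamma\in{\cal P}_k}X(\gamma)$. Suppose that weights at distance greater than $R$ are uncorrelated, the remaining correlations being of either sign. By Theorem \ref{thm:main}, the probability that some $\gamma_1\in{\cal P}_1$ and $\gamma_2\in{\cal P}_2$ at distance greater than $R$ have weights exceeding $a$ and $b$ is at most $\psi(P(T_1>a))\psi(P(T_2>b))$. With no assumption on the range, \eqref{eq:two} gives, for $\theta>0$,
\[
E\exp\max_{\gamma_1,\gamma_2}\big\{\theta X(\gamma_1)+\theta X(\gamma_2)-\theta^2\Cov(X(\gamma_1),X(\gamma_2))\big\}\le Ee^{\theta T_1}\,Ee^{\theta T_2}.
\]
Here the paths are allowed to overlap. \qex
\end{example}

\begin{example}[The Wills functional]\label{ex:wills}
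For ${\bf X}$ standard and a nonempty bounded $T\subseteq\R^n$, let
\[
W(T)=E\exp\sup_{{\bf t}\in T}\{\langle{\bf t},{\bf X}\rangle-|{\bf t}|^2/2\}.
\]
For a convex body this is the sum of the intrinsic volumes of $T/\sqrt{2\pi}$, and in general $\log W(T)$ is the minimax regret of the Gaussian model with means in $T$; see \cite{Vit} and \cite{Mou}. The cross term in $|{\bf s}+{\bf t}|^2/2$ is exactly the covariance in \eqref{eq:two}. Approximating by finite sets therefore gives
\[
W(S+T)\le W(S)W(T)
\]
for all nonempty bounded $S$ and $T$, neither of which need be convex. For a convex body and a zonoid this follows by summing the inequalities in Theorem 1.3 of \cite{BH}. For general sets, the contraction principle of \cite{Mou} gives the bound $W(\sqrt2S)W(\sqrt2T)$. \qex
\end{example}

\section{Earlier Results on Dependent Variables}\label{sec:earlier}

Inequalities of BK type for increasing events are known for some dependent binary variables, including the uniform measure on subsets of a given size \cite{BJ} and the antiferromagnetic Curie--Weiss model \cite{BG}. For product measures and increasing events, the equality cases and the gap in \eqref{eq:BKR} have recently been studied in \cite{CT} and \cite{Tes}. In these works, as in the extension to infinite spaces in \cite{AGH}, reasons are subsets of one fixed system of coordinates.

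The closest Gaussian result is Gordon's comparison inequality \cite{Gor}. Take $m=2$ and $\varepsilon=0$ in Theorem \ref{thm:proc}, and suppose that $\Cov(\xi_{1,i},\xi_{2,j})\ge0$ for {\em all} $i$ and $j$. Making the two families independent then preserves the law of each admissible pair and does not increase any covariance between different pairs, so Gordon's inequality gives $P(O_0)\le p_1p_2$. This sign condition plays a role like that of monotonicity in \cite{BK}. Example \ref{ex:arcs} shows that the conclusion is false without it.

The interpolation in the proof of Theorem \ref{thm:comp} is the classical one behind the Slepian and Gordon inequalities. Its use with a smoothed maximum is familiar from spin glass theory \cite{GT}, and Mourtada \cite{Mou} proved a comparison theorem for exponential moments of suprema under an ordering of the increments. The additional point here is that the penalty $D$ also fixes the sign of the derivative, through \eqref{eq:sign}. That inequality is an entropic form of the cyclical monotonicity of optimal transport.

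For a single half-space, Brazitikos and Chasapis \cite{BC} compare Chernoff's bound with the true probability under log-concave measures, and the first claim of Lemma \ref{lem:one} is a statement of that kind. The comparison with an exponential variable is standard for distributions with increasing failure rate. What Theorem \ref{thm:env} adds is the passage to arbitrary unions with no further loss.

\section{Appendix on Measurability}\label{sec:meas}

We use Lindel\"of's theorem: a union of open subsets of a Euclidean space is the union of countably many of them.

\begin{proposition}\label{prop:countfun}
For log-convex $f_1,\ldots,f_m:\R^n\to(0,\infty)$ there are a countable set $J$ and affine functions $\ell_{k,j}\le\log f_k$ such that $\ell_{1,j}({\bf X}),\ldots,\ell_{m,j}({\bf X})$ are uncorrelated for each $j\in J$, and \eqref{eq:rep} holds. In particular, the suprema in Theorem \ref{thm:fun} are measurable.
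\end{proposition}

\begin{proof}
Let $f$ be one of the $f_k$. If $\ell\le\log f$ is affine with gradient in $U$, then $\ell$ is constant on $[{\bf x}]_U$, so $\ell({\bf x})\le\log\underline f_U({\bf x})$. Conversely, suppose $\underline f_U({\bf x})>0$. The convex function $g=\log\underline f_U$ is never $+\infty$ and is finite at ${\bf x}$, so it is finite everywhere. It therefore has an affine minorant $\ell$ with $\ell({\bf x})=g({\bf x})$. As $g$ is constant on $[{\bf x}]_U$, the gradient of $\ell$ lies in $U$.

The left side of \eqref{eq:rep} is thus the supremum of $\exp\sum_k\ell_k({\bf x}_k)$ over all affine $\ell_k\le\log f_k$ whose gradients span independent subspaces. For each rational $c$, the set where this supremum exceeds $c$ is a union of open sets, one for each tuple $(\ell_1,\ldots,\ell_m)$, and countably many tuples give the same union. Let $J$ index the tuples so obtained for all rational $c$.
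\end{proof}

\begin{proposition}\label{prop:countev}
Exceedance events are measurable for the completion of $P$. Let $A_1,\ldots,A_m$ be exceedance events of probability less than one, and let $\delta>0$. There are a countable set $J$, jointly Gaussian standard normal variables $\xi_{k,j}$, and real numbers $a_{k,j}$, such that $\xi_{1,j},\ldots,\xi_{m,j}$ are uncorrelated for each $j\in J$,
\[
P\Big(\bigcup_j\{\xi_{k,j}>a_{k,j}\}\Big)\le P(A_k)+\delta\quad\mbox{for each }k,
\]
and
\[
P(A_1\boxtimes\cdots\boxtimes A_m)\le P\Big(\bigcup_j\bigcap_k\{\xi_{k,j}>a_{k,j}\}\Big).
\]
\end{proposition}

\begin{proof}
The case $\Sigma=0$ is trivial. Otherwise write ${\bf X}=\mu+\Lambda{\bf G}$, where ${\bf G}$ is standard in $\R^d$ and $\Lambda$ is injective. The map ${\bf g}\mapsto\mu+\Lambda{\bf g}$ is a homeomorphism onto the support of $P$, so it preserves outer probability. The preimage of an exceedance event is an exceedance event. The preimage of $[\mu+\Lambda{\bf g}]_U$ is $[{\bf g}]_{\Lambda^TU}$, and independent $U_k$ give orthogonal $\Lambda^TU_k$. We may therefore assume that ${\bf X}$ is standard. The first claim follows because the boundary of a convex set has Lebesgue measure zero.

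By inner regularity, and taking convex hulls, there are nonempty compact convex sets $C_k\subseteq A_k^c$ with $P(C_k^c)\le P(A_k)+\delta$. Let $h_k({\bf u})=\max_{{\bf y}\in C_k}\langle{\bf u},{\bf y}\rangle$. If $[{\bf x}]_{U_k}\subseteq A_k$, then this affine subspace can be strictly separated from $C_k$. That is, there is a unit vector ${\bf u}_k$ with $\langle{\bf u}_k,{\bf y}\rangle>h_k({\bf u}_k)$ for all ${\bf y}\in[{\bf x}]_{U_k}$. A linear function that is bounded below on an affine subspace is constant there, so ${\bf u}_k\in U_k$. Hence
\[
A_1\boxtimes\cdots\boxtimes A_m\subseteq\bigcup_{{\bf u}_1,\ldots,{\bf u}_m\ {\rm orthonormal}}\ \bigcap_k\{{\bf x}:\langle{\bf u}_k,{\bf x}\rangle>h_k({\bf u}_k)\}.
\]
Countably many systems $({\bf u}_{1,j},\ldots,{\bf u}_{m,j})$, $j\in J$, give the same union. Put $\xi_{k,j}=\langle{\bf u}_{k,j},{\bf X}\rangle$ and $a_{k,j}=h_k({\bf u}_{k,j})$. Since $\xi_{k,j}>a_{k,j}$ implies ${\bf X}\notin C_k$, both inequalities follow.
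\end{proof}

\end{document}
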